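# The grouped variables Lasso beyond the square-root barrier, for arbitrary coefficients and any group size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction error of the Group Lasso in a fixed design regression with $p$ variables, split into groups of size $d$, of which $s$ are active. Chesneau and Hebiri bounded this error when the block coherence is at most of order $1/s$. We prove their bound, with a smaller constant, when the root mean square block coherence is at most of order $(s\log^3p)^{-1/2}$ and the maximal one at most of order $(\log p)^{-2}$. It holds for all but a fraction $1/p$ of the active sets, and for every coefficient vector on these sets. The conditions involve neither $d$ nor the spectral norm of the design, and no random model is placed on the directions of the coefficients. An example shows that the first condition is optimal up to its logarithmic factor. For groups of size $\lfloor\log p\rfloor$ we give a second sufficient condition, whose restriction on $s$ is optimal up to a constant.

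*Key words:* Group Lasso, Block coherence, Compatibility condition, Sparsity.
*MSC:* Primary: 62J07, Secondary: 60B20.

## 1 Introduction

Consider the linear model

$$Y=X\beta^*+\varepsilon,\tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The variables form $L$ groups of size $d$, and $\beta^*$ vanishes outside a set $\Theta$ of $s$ groups. An estimator $\hat\beta$ is assessed by its prediction error $\|X\hat\beta-X\beta^*\|_n^2$, where $\|a\|_n^2=n^{-1}\sum_ia_i^2$.

Chesneau and Hebiri [6, Theorem 4.1] bounded this error for a version of the Group Lasso of Yuan and Lin [20]. They require the correlations between an active group and any other group to be of order $1/s$. When $p\ge4n$, this can hold for most sets $\Theta$ only if $sd=O(\sqrt n)$. This limitation is the square-root barrier. Huang and Zhang [9] and Lounici et al. [11] replaced coherence by sparse or restricted eigenvalue conditions. For a given deterministic matrix, however, the usual way to check these conditions is again a coherence bound of order $1/s$; see also Eldar et al. [7]. Exponential weighting needs no condition on $X$ (Rigollet and Tsybakov [14]), but it averages over all sparsity patterns.

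Candès and Plan [5] passed the barrier for the Lasso by taking both the support and the signs of $\beta^*$ at random. Bajwa et al. [2] and Elyaderani et al. [8] developed this approach for groups. They bound the spectral norm of the design, and they assume that the active blocks of $\beta^*$ have independent random directions.

This paper treats arbitrary directions. The difficulty is specific to groups. A direction has $d-1$ degrees of freedom, so discretizing the directions, or applying a contraction inequality, divides the admissible sparsity by $d$. We show that this loss can be real, and that it is governed by the mean square $\nu^2$ of the operator norms of the blocks of the Gram matrix:

- If $s\nu^2\log^3p$ is small, and the maximal block coherence is small compared with $(\log p)^{-2}$, the bound of [6] holds for all coefficients on most sets $\Theta$, whatever $d$.
- For some designs with $s\nu^2\le35$, the bound fails on every set $\Theta$.

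For designs with block coherence of order $\sqrt{d/n}$ and $p\ge n$, this allows $sd$ to be of order $n/\log^3p$.

Section 2 defines the estimator and Section 3 states the assumptions. The results are given and compared with earlier work in Section 4, and proved in Section 5.

## 2 The Grouped Variables Lasso estimator

Let $p=Ld\ge3$ and let $G_1,\dots,G_L$ be a partition of $\{1,\dots,p\}$ into sets of size $d$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

For $h\in\mathbb R^p$, let $h_l$ be its restriction to $G_l$, let $h_S$ be its restriction to the groups in $S\subseteq\{1,\dots,L\}$, and let $\|h\|_{2,1}=\sum_l\|h_l\|$. Matrices are also indexed by groups: $N_{lj}$ is a block, $N_{\cdot j}$ a block column and $N_{ST}$ a submatrix.

Assume that $X$ has no zero column. Let $D$ be the diagonal matrix of its column norms, $Z=XD^{-1}$, and $Z_l$ the columns of $Z$ in $G_l$. For $\lambda>0$, the estimator is any solution

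$$\hat\beta\in\underset{\beta\in\mathbb R^p}{\operatorname{Argmin}}\Big\{\|Y-X\beta\|_n^2+\frac{2\lambda}{n}\|D\beta\|_{2,1}\Big\}.\tag{2.1}$$

We also define the event

$$\Lambda=\Big\{\max_l\|Z_l'\varepsilon\|\le\lambda/2\Big\}.$$

With $d=\lfloor\log p\rfloor$ and $\lambda=n\lambda_{n,p}$, these are the Grouped Variables Lasso (GVL) estimator and the event $\Lambda_{n,p}$ of [6].

## 3 Assumptions

Let $\Psi=Z'Z$ and $E=\Psi-I_p$. We use three measures of coherence:

$$\mu=\max_{l,j}\|E_{lj}\|,\qquad \nu^2=\max_j\frac1L\sum_{l=1}^L\|\Psi_{lj}\|^2,\qquad \nu_0^2=\max_j\Big\|\frac1L\sum_{l=1}^L\Psi_{lj}'\Psi_{lj}\Big\|.$$

They are computable in polynomial time and satisfy

$$L^{-1}\le\nu_0^2\le\nu^2\le d\nu_0^2,\qquad \nu^2\le\mu^2+\frac{(1+\mu)^2}{L},\qquad \nu_0^2\le\frac{(1+\mu)\|Z\|^2}{L}.\tag{3.1}$$

Apart from its diagonal term, $\nu$ is the quadratic-mean block coherence of [2], a block version of the mean square coherence of Barg et al. [3]. Below, $c\in(0,1)$ is a sufficiently small absolute constant and $1\le s\le L$.

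**Assumption (B1)($s$).** $\quad s\nu^2\log^3p\le c\quad$ and $\quad\mu\log^2p\le c$.

**Assumption (B2)($s$).** $\quad s\nu_0^2(d+\log L)\le c\quad$ and $\quad\mu(d+\log L)\le c$.

Only one of the two will be needed. Call a nonempty set $\Theta$ of groups *regular* if

$$\|h_\Theta\|_{2,1}\le\tfrac1{10}\|h\|_{2,1}+2\sqrt{|\Theta|}\,\|Zh\|\qquad\text{for all }h\in\mathbb R^p.\tag{3.2}$$

This is a group form of the compatibility condition [19]. The classical coherence argument gives the following lemma, in which $\mu_S=\max_{l\in S}\max_j\|E_{lj}\|$.

**Lemma 3.1** *If $|S|\mu_S\le1$, then for every $h\in\mathbb R^p$,*
$$\|h_S\|_{2,1}\le|S|\mu_S\|h\|_{2,1}+\sqrt{2|S|}\,\|Zh\|.$$

Assumption (A2)($\Theta$) of [6] states that the blocks $E_{lj}$, $l\in\Theta$, have Frobenius norm at most $1/(32|\Theta|)$. By Lemma 3.1, it implies that $\Theta$ is regular.

## 4 Theoretical properties

### 4.1 Main results

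**Theorem 4.1** *Consider the model (1.1) and the estimator (2.1).*

*(i) If $X$ satisfies Assumption (B1)($s$) or Assumption (B2)($s$), then a fraction at least $1-1/p$ of the sets of $s$ groups are regular.*

*(ii) Let $\Theta$ be a regular set of $s$ groups. For every $\beta^*$ vanishing outside $\Theta$ and every $\lambda>0$, we have on the event $\Lambda$*

$$\|X\hat\beta-X\beta^*\|_n^2\le\frac{12\lambda^2s}{n},\qquad\|D(\hat\beta-\beta^*)\|_{2,1}\le14\lambda s.\tag{4.1}$$

Theorem 4.1 of [6] is the bound $16\lambda^2s/n$ on the same event under (A2)($\Theta$), so it follows from (ii) and Lemma 3.1. Part (ii) is a standard argument. The contribution is part (i), chiefly under (B1), where the group size plays no role. The exceptional sets depend only on $X$, so the coefficients may be chosen with full knowledge of $X$ and $\Theta$.

The proof under (B1) never discretizes a direction. A union bound is taken over group indices only, and all directions are handled at once by an operator inequality. That inequality is shown to hold with probability $1/2$. A concentration inequality of Talagrand then makes it reliable enough for the union bound, at the cost of discarding a few groups.

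**Proposition 4.1** *Suppose that $\mu\le1$, which holds under either assumption. Let $\beta^*$ vanish outside a regular set of $s$ groups, let $u\in(0,1)$, and take $\lambda=2\sigma\big(\sqrt d+2\sqrt{\log(L/u)}\big)$. Then*

$$\mathbb P\Big(\|X\hat\beta-X\beta^*\|_n^2\le\frac{240\,\sigma^2s\,(d+\log(L/u))}{n}\Big)\ge1-u.$$

When $\log(L/u)=O(d)$, this is within a constant of the risk $\sigma^2sd/n$ of least squares with $\Theta$ known. The next statement uses the maximal coherence alone.

**Corollary 4.1** *If $s(\mu^2+L^{-1})\log^3p\le c/10$, then a fraction at least $1-1/p$ of the sets of $s$ groups are regular, and (4.1) holds on $\Lambda$ for all coefficients on these sets.*

### 4.2 Comparison with earlier results

Suppose that $p\ge4n$ and that (A2)($\Theta$) holds for at least half of the sets of size $s$. These sets cover $L'\ge L/2$ groups, hence $p'=L'd\ge2n$ columns. The Gram matrix of these columns has trace $p'$ and rank at most $n$. The corresponding part of $E$ therefore has squared Frobenius norm at least $p'^2/n-p'\ge p'^2/(2n)$. One of its blocks has Frobenius norm at least $d/\sqrt{2n}$, which forces

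$$sd\le\sqrt{2n}/32.$$

In contrast, if $p\ge n$ and $\mu^2=O(d/n)$, Corollary 4.1 allows $sd$ to be of order $n/\log^3p$.

The closest work is that of Bajwa et al. [2]. Their conditions on the design have the form
$$\mu\log p\lesssim1,\qquad s\nu^2\log p\lesssim1,\qquad s\|Z\|^2\log p\lesssim L,$$
except that correlations of constant order are allowed within a group. Their signal has a random support, entries with zero median, and independent block directions.

Assumption (B1) dispenses with the spectral norm condition and with every hypothesis on the values of the coefficients. The price is a factor $\log^2p$ in the condition on $\nu$ and a factor $\log p$ in the condition on $\mu$. For orthonormal groups with $d=O(\log p)$ there is no such price, since (B2) then follows from their conditions with suitable constants. By (3.1), the same is true of the conditions of [5] when $d=1$.

For large groups, (B2) cannot replace (B1). The trace argument above gives $\nu_0^2\ge d/n$, so (B2) always requires $sd^2\le cn$.

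### 4.3 Discussion on Assumptions (B1) and (B2)

Beyond the square-root barrier some sets $\Theta$ must be excluded, even for $d=1$; see [5, Section 2.1]. The next result shows that the restrictions on $s$ are also needed.

**Theorem 4.2** *Let $d\ge16$ and $b\ge1$ be integers, and let $R>0$. Put $L=b(d+1)$ and $s=17b$. There is a design with $p<n\le2p$ and*

$$\mu^2\le2/b,\qquad s\nu^2\le35,\qquad sd\nu_0^2\le34,$$

*which has the following property. For every set $\Theta$ of $s$ groups and every $\lambda>0$, there is a vector $\beta^*$ with active set $\Theta$ such that, on the event $\Lambda$,*

$$\|X\hat\beta-X\beta^*\|_n^2\ge R\lambda^2s/n.$$

Three choices of the parameters are of interest.

- Fix $d$ and let $b\to\infty$. Then $\mu\log^2p\to0$, so the restriction on $s$ in (B1) is optimal up to a factor of order $\log^3p$. We do not know the best power of the logarithm.
- Take $d=b\to\infty$. Then $\mu$ and $s\nu_0^2$ are polynomially small in $p$. Hence $\nu$ cannot be replaced by $\nu_0$ in (B1), whatever the powers of the logarithm. This distinction does not exist for the Lasso, where $\nu=\nu_0$.
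- Take $b=\lceil e^d/(d(d+1))\rceil$ and let $d\to\infty$. Then $d=\lfloor\log p\rfloor$, $\mu(d+\log L)\to0$ and $s\nu_0^2(d+\log L)\le68$. For the GVL estimator, the restriction on $s$ in (B2) is thus optimal up to the value of $c$.

## 5 Proofs of the main results

The letter $C$ denotes absolute constants that do not depend on $c$ and may change from line to line. We put $\ell=\log p\ge1$ and $q=s/L$. Let $\delta_1,\dots,\delta_L$ be independent Bernoulli variables with mean $q$, and let $T=\{l:\delta_l=1\}$. We use four known inequalities.

**(F1)** (Matrix Chernoff bound [18, Theorem 5.1.1].) If the $Q_l$ are positive semi-definite matrices of dimension at most $p$, then
$$\mathbb E\Big\|\sum_l\delta_lQ_l\Big\|\le2q\Big\|\sum_lQ_l\Big\|+\ell\max_l\|Q_l\|.$$

**(F2)** (Control by two points [16, Theorem 3.1.1].) Let $\mathcal A$ be a family of sets with $\mathbb P(T\in\mathcal A)\ge1/2$. With probability at least $1-4\cdot2^{-k}$, there are $T_1,T_2\in\mathcal A$ such that $|T\setminus(T_1\cup T_2)|\le k$.

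**(F3)** (Vector contraction [12].) Let $\mathcal Y\subset\mathbb R^p$ be bounded, let the $r_l$ be independent random signs, and let $g\sim\mathcal N(0,I_p)$. Then
$$\mathbb E\sup_{y\in\mathcal Y}\sum_lr_l\|y_l\|\le2\,\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle.$$

**(F4)** (Talagrand's inequality, in the form of [10].) Let $W=\sup_{f\in\mathcal F}\sum_l(\delta_l-q)f_l$, where every $f\in\mathcal F\subset\mathbb R^L$ satisfies $\max_l|f_l|\le B$ and $q\sum_lf_l^2\le V$. With probability at least $1-e^{-x}$,
$$W\le2\mathbb EW+C(\sqrt{Vx}+Bx).$$

### Proof of Lemma 3.1

We have $h_l=Z_l'Zh-(Eh)_l$, and $\|(Eh)_l\|\le\mu_S\|h\|_{2,1}$ for $l\in S$. Moreover $\|\Psi_{SS}\|\le1+|S|\mu_S\le2$, so $\sum_{l\in S}\|Z_l'Zh\|\le\sqrt{2|S|}\|Zh\|$. Summing over $l\in S$ gives the result. ∎

### Proof of Theorem 4.1 (i) under Assumption (B1)

Under either assumption it suffices to prove the following statement:

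$$\text{with probability at least }1-\tfrac1{2p},\text{ every subset of }T\text{ of size }s\text{ is regular.}\tag{5.1}$$

Indeed, $s$ is a median of $|T|$, so $\mathbb P(|T|\ge s)\ge1/2$. Given this event, a uniformly chosen subset of $T$ of size $s$ is uniform among all sets of size $s$.

Put $a=s\nu^2$. Since $\|E_{jj}\|\le1\le\|\Psi_{jj}\|$, we have for every $j$

$$q\le a,\qquad q\|\Psi_{\cdot j}\|^2\le a,\qquad q\sum_l\|E_{lj}\|^2\le a.\tag{5.2}$$

*Step 1: an operator inequality.* The next lemma applies Tropp's decoupling method for random submatrices [17] to a regularized Gram matrix. The regularization is the one used for ridge leverage scores [1]. It removes the need for a bound on $\|Z\|$.

**Lemma 5.1** *There are absolute constants $M\ge1$ and $\theta>0$ such that the following holds under (B1), for $c$ small enough. Let $U$ be a set of groups. For $l\in U$, let $A_l=[Z_l',\,B_l]$, where the $B_l$ are fixed matrices of a common size with $\|B_l\|^2\le\theta/\ell$. Then, with probability at least $1/2$,*

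$$\sum_{l\in T\cap U}\|A_lx\|^2\le\frac98\Big(\|x\|^2+Mq\sum_{l\in U}\|A_lx\|^2\Big)\qquad\text{for all }x.\tag{5.3}$$

*Proof.* All group indices in this proof are restricted to $U$. Stack the $A_l$ and the $B_l$ into matrices $A$ and $B$. With $\tau=Mq$, put

$$H=AA'=\Psi_{UU}+BB',\qquad\Gamma=H(I+\tau H)^{-1},\qquad F=H-\Gamma=\tau H(I+\tau H)^{-1}H.$$

Since $\Gamma=A(I+\tau A'A)^{-1}A'$, inequality (5.3) is equivalent to $\|\Gamma_{TT}\|\le9/8$.

From $H\succeq BB'$ we get $\sqrt\tau\|(I+\tau H)^{-1/2}B\|\le1$. For a unit vector $w$ supported on one group, (5.2) then gives

$$\langle w,Fw\rangle^{1/2}=\sqrt\tau\|(I+\tau H)^{-1/2}Hw\|\le\sqrt\tau\|\Psi_{UU}w\|+\|B'w\|\le\sqrt{Ma}+\sqrt{\theta/\ell}.$$

As $F\succeq0$, all its blocks have norm at most $\varphi=2Ma+2\theta/\ell$. Hence all blocks of $\Gamma-I=E_{UU}+BB'-F$ have norm at most $\mu_1=\mu+\theta/\ell+\varphi$.

Let $N$ be $\Gamma$ with its diagonal blocks set to zero. We have $0\preceq\Gamma\preceq\tau^{-1}I$, the same holds for the block diagonal part of $\Gamma$, and $\tau\Gamma^2\preceq F$. Therefore

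$$\|N\|\le1/\tau,\qquad\|N_{\cdot j}\|^2\le\varphi/\tau,\qquad\|N_{lj}\|\le\mu_1.$$

Let $T'$ be an independent copy of $T$, and let $S$ be a uniformly random subset of $U$ with coordinate projection $P_S$. Then $N=4\mathbb E_S[P_SN(I-P_S)]$. For fixed $S$, the sets $T\cap S$ and $T\setminus S$ are independent. Consequently

$$\mathbb E\|N_{TT}\|\le4\mathbb E\|N_{T\cap S,\,T'\setminus S}\|\le4\mathbb E\|N_{TT'}\|.$$

We apply (F1) three times. The first application is conditional on $T'$, and the last is to the block diagonal matrices $Q_j=\operatorname{diag}_l(N_{lj}N_{lj}')$:

$$\begin{aligned}
\mathbb E\|N_{TT'}\|^2&\le2q\,\mathbb E\|N_{\cdot T'}\|^2+\ell\,\mathbb E\max_l\|N_{lT'}\|^2,\\
\mathbb E\|N_{\cdot T'}\|^2&\le2q/\tau^2+\ell\varphi/\tau,\\
\mathbb E\max_l\|N_{lT'}\|^2&\le2q\varphi/\tau+\ell\mu_1^2.
\end{aligned}$$

It follows that
$$\mathbb E\|N_{TT'}\|^2\le4/M^2+4\ell\varphi/M+(\ell\mu_1)^2.$$
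Under (B1), $\ell\varphi\le2Mc+2\theta$ and $\ell\mu_1\le(2M+1)c+3\theta$. Choose $M$ large, and then $\theta$ and $c$ small, so that $\mathbb E\|N_{TT}\|\le1/32$ and $\mu_1\le1/16$. By Markov's inequality, with probability at least $1/2$,
$$\|\Gamma_{TT}\|\le1+\mu_1+\|N_{TT}\|\le9/8.\qquad∎$$

*Step 2: a bound that is uniform in $h$.* Put $\Delta^2=2a\ell+4\mu^2\ell^2$. Under (B1), $\Delta^2\le6c/\ell^2$.

**Lemma 5.2** *Under (B1), the following holds with probability at least $1-1/(2p)$. For every integer $k\ge3\ell$ and every $h$ with $\|h\|_{2,1}=1$, there is a set $I$ of at most $11k$ groups such that*

$$\|h_{T\setminus I}\|\le\tfrac32\|Zh\|+C\Delta/\sqrt k.$$

*Proof.* The variables $\delta_l\|E_{lj}\|^2$ lie in $[0,\mu^2]$, and their sum over $l$ has mean at most $a$. By Chernoff's bound, this sum exceeds $2a+\mu^2x$ with probability at most $e^{-x}$. Take $x=4\ell$ and a union bound over $j$. Outside an event of probability $p^{-3}\le1/(4p)$,

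$$\max_j\sum_{l\in T}\|E_{lj}\|^2\le\Delta^2/\ell.\tag{5.4}$$

Fix $k\ge3\ell$, and put $m=\lceil k/\ell\rceil$ and $\omega^2=\Delta^2/(\theta k)$. A *configuration* consists of a list $(j_1,\dots,j_m)$ of groups and a set $J$ of $\min(m,L)$ groups. There are at most $L^{2m}\le e^{4k}$ configurations.

Given a configuration, call a group $l$ *heavy* if

$$\frac1m\sum_{i=1}^m\|E_{lj_i}\|^2>\frac{\Delta^2}{\ell k}.$$

Let $U$ be the set of groups that are neither heavy nor in $J$. For $l\in U$ put

$$B_l=-\frac1{\omega\sqrt m}\,[E_{lj_1},\dots,E_{lj_m}],\qquad A_l=[Z_l',\,B_l].$$

Then $\|B_l\|^2\le\theta/\ell$. By Lemma 5.1, the family $\mathcal A$ of sets satisfying (5.3) in place of $T$ has probability at least $1/2$.

Apply (F2) with $9k$, and take a union bound over $k$ and over the configurations. The total probability of failure is at most

$$\sum_{k\ge3\ell}4e^{4k}2^{-9k}\le5p^{-6}\le\frac1{4p}.$$

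We may thus assume that (5.4) holds and that, for every $k$ and every configuration, two members of $\mathcal A$ cover $T$ up to a set $I_0$ of at most $9k$ groups. Adding (5.3) for these two members gives

$$\sum_{l\in(T\cap U)\setminus I_0}\|A_lx\|^2\le\frac94\Big(\|x\|^2+Mq\sum_{l\in U}\|A_lx\|^2\Big)\qquad\text{for all }x.\tag{5.5}$$

Now fix such a set $T$, an integer $k$, and a vector $h$ with $\|h\|_{2,1}=1$. We choose a configuration by Maurey's empirical method [13]. Draw $j_1,\dots,j_m$ independently, with $\mathbb P(j_i=j)=\|h_j\|$, and put $u_i=h_{j_i}/\|h_{j_i}\|$. Define the centred random vector $e$ by

$$e_l=(Eh)_l-\frac1m\sum_{i=1}^mE_{lj_i}u_i.$$

By (5.2) and (5.4), the mean of $\|e_T\|^2+q\|e\|^2$ is at most $(\Delta^2/\ell+a)/m$. Hence some realization satisfies

$$\|e_T\|^2+q\|e\|^2\le2\Delta^2/k.\tag{5.6}$$

Fix this realization, and let $J$ index the $\min(m,L)$ largest blocks of $h$. Outside $J$ we have $\|h_l\|\le1/m$, so

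$$q\sum_{l\notin J}\|h_l\|^2\le q/m\le\Delta^2/k.\tag{5.7}$$

For this configuration take
$$x=\big(Zh,\ \omega u_1/\sqrt m,\ \dots,\ \omega u_m/\sqrt m\big).$$
Then $\|x\|^2=\|Zh\|^2+\omega^2$. Since $Z_l'Zh=h_l+(Eh)_l$, we have $A_lx=h_l+e_l$ for $l\in U$. By (5.6) and (5.7), $q\sum_{l\in U}\|A_lx\|^2\le6\Delta^2/k$.

Let $I$ be the union of $I_0$, $J$ and the heavy groups of $T$. By (5.4), $T$ has at most $k$ heavy groups, so $|I|\le9k+m+k\le11k$. Finally, (5.5) and (5.6) give

$$\|h_{T\setminus I}\|\le\frac32\Big(\|Zh\|^2+\frac{\Delta^2}{\theta k}+\frac{6M\Delta^2}{k}\Big)^{1/2}+\|e_T\|\le\frac32\|Zh\|+\frac{C\Delta}{\sqrt k}.\qquad∎$$

*Step 3: summation over $k$.* If $s\mu\le1/10$, every set of size $s$ is regular by Lemma 3.1. Otherwise $s>\ell/(10c)$ by (B1).

Let $c_1$ be a small absolute constant, and assume $c\le c_1/44$. Put $k_i=2^i\lceil3\ell\rceil$. Then $k_0\le4\ell\le c_1s$ and $11k_0\mu\le44c\le1$. Let $i_*$ be the largest index with $k_{i_*}\le c_1s$. We have $k_{i_*}>c_1s/2$ and $i_*\le2\ell$.

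Work on the event of Lemma 5.2. Let $\Theta\subseteq T$ have size $s$, and let $\|h\|_{2,1}=1$. Order the blocks of $h_\Theta$ by decreasing norm, and let $r(k)$ be the Euclidean norm of what remains after deleting the first $11k$. Then
$$r(k_i)\le\tfrac32\|Zh\|+C\Delta/\sqrt{k_i}.$$

We bound the first $11k_0$ blocks by Lemma 3.1. We apply the Cauchy–Schwarz inequality to the blocks with ranks in $(11k_i,11k_{i+1}]$ for each $i<i_*$, and to those with rank above $11k_{i_*}$. This yields

$$\begin{aligned}
\|h_\Theta\|_{2,1}&\le44c+\sqrt{22k_0}\,\|Zh\|+\sum_{i<i_*}\sqrt{11k_i}\,r(k_i)+\sqrt s\,r(k_{i_*})\\
&\le\big(\tfrac32+C\sqrt{c_1}\big)\sqrt s\,\|Zh\|+44c+C\Delta\big(\ell+c_1^{-1/2}\big).
\end{aligned}$$

Choose $c_1$ so that $C\sqrt{c_1}\le1/2$. Since $\Delta\ell\le\sqrt{6c}$, the last two terms sum to at most $1/10$ for $c$ small enough. By homogeneity $\Theta$ is regular, which proves (5.1). ∎

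### Proof of Theorem 4.1 (i) under Assumption (B2)

We use symmetrization and contraction, as in Talagrand's work on subspaces of $L_1$ [15]. Put $a_0=s\nu_0^2$, $\kappa=d+\log L$, $\tau=100q$, and

$$\Gamma=\Psi(I+\tau\Psi)^{-1},\qquad Q=\Gamma-I,\qquad|h|_\Gamma=\langle h,\Gamma h\rangle^{1/2}\le\|Zh\|.$$

By definition $q\le q\|\Psi_{\cdot j}\|^2\le a_0$. Since $0\preceq\Psi-\Gamma\preceq\tau\Psi^2$ and $\Gamma^2\preceq\Psi^2$, we obtain

$$\|Q_{lj}\|\le\mu_2:=\mu+100a_0,\qquad q\|Q_{\cdot j}\|^2\le4a_0.\tag{5.8}$$

Let
$$W=\sup_{\|h\|_{2,1}\le1}\sum_l(\delta_l-q)\|(Qh)_l\|.$$
Symmetrization, followed by (F3) conditionally on $T$, gives $\mathbb EW\le4\mathbb E\max_j\|(Qz)_j\|$, where $z_l=\delta_lg_l$.

Take a $1/2$-net of the unit sphere of each group. The last maximum is at most $2\max_w\langle Qw,z\rangle$, over at most $L5^d$ unit vectors $w$, each supported on one group. For $0<t\le1/\mu_2$, (5.8) gives

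$$\mathbb Ee^{t\langle Qw,z\rangle}=\prod_l\Big(1+q\big(e^{t^2\|(Qw)_l\|^2/2}-1\big)\Big)\le e^{qt^2\|Qw\|^2}\le e^{4a_0t^2}.$$

Hence $\mathbb EW\le C(\kappa/t+a_0t)$, and optimizing in $t$ gives $\mathbb EW\le C(\sqrt{a_0\kappa}+\mu_2\kappa)$.

Apply (F4) with $B=\mu_2$, $V=4a_0$ and $x=\log(2p)\le\kappa$. Under (B2), with probability at least $1-1/(2p)$, we have $W+q\le C\sqrt c\le1/10$. We work on this event.

Since $\|\Gamma h\|\le\tau^{-1/2}|h|_\Gamma$,
$$q\|Qh\|_{2,1}\le q\|h\|_{2,1}+q\sqrt L\,\|\Gamma h\|\le q\|h\|_{2,1}+\tfrac1{10}\sqrt s\,|h|_\Gamma.$$
Thus, for $\Theta\subseteq T$ of size $s$ and every $h$,

$$\|(Qh)_\Theta\|_{2,1}\le\tfrac1{10}\|h\|_{2,1}+\tfrac1{10}\sqrt s\,|h|_\Gamma.\tag{5.9}$$

Given $h$, choose $u$ supported on $\Theta$, with $\|u_l\|\le1$ and $\langle u,h\rangle=\|h_\Theta\|_{2,1}$. Applying (5.9) to $u$ gives
$$|u|_\Gamma^2=\|u\|^2+\langle u,Qu\rangle\le1.1\,s+0.1\sqrt s\,|u|_\Gamma,$$
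so $|u|_\Gamma\le1.1\sqrt s$. Applying (5.9) to $h$ now gives

$$\|h_\Theta\|_{2,1}=\langle u,\Gamma h\rangle-\langle u,Qh\rangle\le1.2\sqrt s\,|h|_\Gamma+\tfrac1{10}\|h\|_{2,1}.$$

This proves (5.1). ∎

### Proof of Theorem 4.1 (ii)

Put $h=D(\hat\beta-\beta^*)$. The optimality condition for (2.1) is

$$\Psi h=Z'\varepsilon-\lambda\hat u,\tag{5.10}$$

where $\hat u$ is a subgradient of $\|\cdot\|_{2,1}$ at $D\hat\beta$. Because $\beta^*$ vanishes outside $\Theta$,
$$-\langle\hat u,h\rangle\le\|D\beta^*\|_{2,1}-\|D\hat\beta\|_{2,1}\le\|h_\Theta\|_{2,1}-\|h_{\Theta^c}\|_{2,1}.$$
Taking the inner product of (5.10) with $h$, we get on $\Lambda$

$$\|Zh\|^2\le\lambda\big(\tfrac32\|h_\Theta\|_{2,1}-\tfrac12\|h_{\Theta^c}\|_{2,1}\big)=\lambda\big(2\|h_\Theta\|_{2,1}-\tfrac12\|h\|_{2,1}\big).\tag{5.11}$$

By (3.2), $\|h_\Theta\|_{2,1}\le\frac19\|h_{\Theta^c}\|_{2,1}+\frac{20}9\sqrt s\|Zh\|$. The first form of (5.11) then gives $\|Zh\|\le\frac{10}3\lambda\sqrt s$, which implies the first bound in (4.1). The second form, together with (3.2), gives
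$$\tfrac3{10}\lambda\|h\|_{2,1}\le4\lambda\sqrt s\,\|Zh\|-\|Zh\|^2\le4\lambda^2s,$$
which implies the second bound. ∎

### Proof of Proposition 4.1

We have $\mathbb E\|Z_l'\varepsilon\|\le\sigma\sqrt d$ and $\|Z_l\|^2\le1+\mu\le2$. Gaussian concentration gives
$$\mathbb P\big(\|Z_l'\varepsilon\|>\sigma(\sqrt d+2\sqrt x)\big)\le e^{-x}.$$
With $x=\log(L/u)$, a union bound yields $\mathbb P(\Lambda)\ge1-u$. It remains to insert $\lambda^2\le20\sigma^2(d+x)$ into (4.1). ∎

### Proof of Corollary 4.1

The hypothesis implies $\mu\le1$, so $s\nu^2\ell^3\le c$ by (3.1). If $\mu\ell^2\le c$, then (B1) holds and Theorem 4.1 applies. Otherwise $s\mu\le s\mu^2\ell^2/c\le1/10$, and every set of size $s$ is regular by Lemma 3.1. ∎

### Proof of Theorem 4.2

Let $m=bd$, so that $L=b+m$. Let $w_1,\dots,w_m$ be the discrete cosine basis of $\mathbb R^m$. It is orthonormal, and its entries are at most $\sqrt{2/m}$ in absolute value.

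We first define a matrix $Z^0$ with columns in $\mathbb R^m\oplus\mathbb R^{m(d-1)}$. The first $b$ groups, called *central*, together form the canonical basis of $\mathbb R^m$. Group $b+i$ has $w_i$ as its first column. All the remaining columns form an orthonormal basis of $\mathbb R^{m(d-1)}$. For $\rho\in(0,1)$ set

$$X=Z=\begin{pmatrix}\sqrt{1-\rho^2}\,Z^0\\ \rho I_p\end{pmatrix}.$$

Then $n=md+p\le2p$, $\Psi_{jj}=I_d$ and $\rho^2I\preceq\Psi\preceq2I$. Every off-diagonal block has norm at most $\sqrt{2d/m}=\sqrt{2/b}$. Hence $\nu^2\le2/b+1/L$. Also $\nu_0^2\le2/L$, because $\Psi^2\preceq2\Psi$. The stated bounds on the coherences follow.

The rest of the proof uses the bias of the estimator at large signals, in the spirit of Bellec [4]. Any set $\Theta$ of $17b$ groups contains a set $\Theta'$ of $16b$ non-central groups. Let $e_1$ be the first basis vector of $\mathbb R^d$. Define $v\in\mathbb R^p$ as follows: $v_l=e_1$ for $l\in\Theta'$, the central coordinates of $v$ form the vector $-\sum_{l\in\Theta'}w_{l-b}$, and all other coordinates vanish.

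Then $Z^0v=0$. The central part of $v$ has Euclidean norm $4\sqrt b$, hence $(2,1)$-norm at most $4b$. Therefore
$$\|v\|_{2,1}\le20b,\qquad\|Zv\|^2=32\rho^2b.$$

Take $\beta_l^*=te_1$ for $l\in\Theta$ and $\beta_l^*=0$ otherwise, and put $h=\hat\beta-\beta^*$. On $\Lambda$, (5.10) gives $\|h\|\le\frac32\rho^{-2}\lambda\sqrt L$, a bound that does not depend on $t$. We can thus fix $t$ so large that, throughout $\Lambda$, the vectors $\hat u_l=\hat\beta_l/\|\hat\beta_l\|$ satisfy $\langle\hat u_l,e_1\rangle\ge15/16$ for all $l\in\Theta$.

Taking the inner product of (5.10) with $v$, we obtain on $\Lambda$

$$-\langle Zv,Zh\rangle=\lambda\langle\hat u,v\rangle-\langle Z'\varepsilon,v\rangle\ge\lambda(15b-4b)-10\lambda b=\lambda b.$$

By the Cauchy–Schwarz inequality,
$$\|Zh\|^2\ge\frac{\lambda^2b}{32\rho^2}=\frac{\lambda^2s}{544\rho^2}.$$
It suffices to choose $\rho^2\le1/(544R)$. ∎

## References

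[1] Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 28.

[2] Bajwa, W. U., Duarte, M. F., and Calderbank, R. (2015). Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. *IEEE Transactions on Information Theory*, 61(7). arXiv:1309.5310.

[3] Barg, A., Mazumdar, A., and Wang, R. (2015). Restricted isometry property of random subdictionaries. *IEEE Transactions on Information Theory*, 61(8).

[4] Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[5] Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *The Annals of Statistics*, 37(5A):2145–2177.

[6] Chesneau, C. and Hebiri, M. (2008). Some theoretical results on the grouped variables Lasso. *Mathematical Methods of Statistics*, 17(4). Numbering refers to the preprint.

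[7] Eldar, Y. C., Kuppinger, P., and Bölcskei, H. (2010). Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Transactions on Signal Processing*, 58(6):3042–3054.

[8] Elyaderani, M. K., Jain, S., Druce, J., Gonella, S., and Haupt, J. (2017). Improved support recovery guarantees for the group Lasso with applications to structural health monitoring. arXiv:1708.08826.

[9] Huang, J. and Zhang, T. (2010). The benefit of group sparsity. *The Annals of Statistics*, 38(4):1978–2004.

[10] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, 33(3):1060–1077.

[11] Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, 39(4):2164–2204.

[12] Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*. arXiv:1605.00251.

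[13] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

[14] Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. *Statistical Science*, 27(4):558–575.

[15] Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108(2):363–369.

[16] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205.

[17] Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique*, 346:1271–1274.

[18] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

[19] van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392.

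[20] Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68(1):49–67.
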